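\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,a4}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\begin{document}
\begin{frontmatter}
\title{Optimal Trade-offs between Regret and Constraint Violation in Bayesian Optimization of Hybrid Models using Boxed Quantile Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how fast regret and constraint violation must grow when an objective and $n$ constraints are known functions of a noisy black box with $d$ inputs and $m$ outputs. Under a Mat\'ern-$\nu$ prior, the CUQB method of Lu and Paulson guarantees $\tO(T^{(\nu+d)/(2\nu+d)})$ for both. We propose the Boxed Upper Quantile Bound (BUQB) method, which has a strictly smaller exponent for all $\nu,d,m,n$ and does not need a finite domain, and we prove matching lower bounds. The optimal exponent is given in closed form for Lipschitz, smooth and affine outer functions and every $n\ge1$. In the last two classes it depends on the number of constraints. For affine functions it is $(\nu+d)/(2\nu+d+d/\min\{n,m\})$, so two constraints on two outputs already rule out the rate $\sqrt T$. More generally, we give the regret and each violation its own exponent and determine exactly which combinations are attainable, provided the smallest exponent occurs at least twice.
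\end{abstract}

\begin{keyword}
Constrained Bayesian optimization \sep Composite functions \sep Gaussian processes \sep Regret lower bounds
\end{keyword}
\end{frontmatter}

\section{Introduction}

Engineering models often combine cheap equations with an expensive simulator or experiment. The profit and operating limits of a reactor, for example, are known functions of concentrations that have to be measured. Bayesian optimization (BO) treats such hybrid models by placing a Gaussian process (GP) prior on the unknown part only \cite{astudillo,cobalt}. Its performance over $T$ evaluations is measured by the cumulative regret and by the cumulative violation of each constraint.

The usual guarantees are stated through the maximum information gain $\gamma_T$ \cite{srinivas}. The work closest to this one is by Lu and Paulson \cite{cuqb}, who build on the black-box analysis in \cite{config}. They show that the constrained upper quantile bound (CUQB) method has regret and violations $\tO(\sqrt{T\gamma_T})$ on finite domains, where $\tO$ hides logarithmic factors. For linear and squared exponential kernels this is $\tO(\sqrt T)$. For Mat\'ern kernels, which their experiments use, the sharp estimate $\gamma_T=\tO(T^{d/(2\nu+d)})$ \cite{vakili,iwazaki} gives $\tO(T^{(\nu+d)/(2\nu+d)})$. Xu et al.\ \cite{nested} obtain $\mathcal O(\gamma_T\sqrt T)$ for nested models with components in a reproducing kernel Hilbert space (RKHS), and Baumg\"artner et al.\ \cite{baum} treat parametric models without unknown constraints.

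Faster Bayesian rates are known for a single unconstrained black box. Regret $\tO(\sqrt T)$ was proved by Scarlett \cite{scarlett18} for smooth priors in one dimension, by Wang et al.\ \cite{brownian} for Brownian motion, by Iwazaki \cite{iwazaki} for $2\nu+d\le\nu^2$, and by Takeno and Iwazaki \cite{takeno} for all $\nu>2$. These proofs use the shape of the sample path around its unique maximizer. Known outer functions and constraints can destroy that shape.

In this paper, we determine the optimal rates for constrained hybrid models. Let $s\in[1,2]$ be the smoothness of the outer functions, with $s=1$ for Lipschitz functions, and write $s=\infty$ for affine ones. For $n\ge1$ constraints and $k=\min\{n,m\}$, the best common bound on regret and violations is $T^\kappa$ up to logarithmic factors, where
\begin{align}\label{eq:kappa}
\kappa=\frac{\nu+d}{\nu+d+\chi},\qquad
\chi=\min\left\{\nu+\frac dk,\ \frac{m\nu+d}{k+(m-k)/s}\right\}.
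\end{align}
The bound of \cite{cuqb} corresponds to $\chi=\nu$, whereas \eqref{eq:kappa} always has $\chi\ge\nu+d/m$. Formula \eqref{eq:kappa} is one point of a trade-off region that we also describe. For example, with an affine objective, two affine constraints and $m\ge2$, violations of order $\sqrt T$ are possible exactly when the regret exponent is at least $(\nu+2d)/(2\nu+2d)$.

Several ingredients come from earlier work. Posterior quantiles are used as an index in \cite{kaufmann,cuqb}. Aiming at the first nearly optimal action in a fixed order is an idea of Russo and Van Roy \cite{russo}, and a fixed order among correct answers also appears in \cite{degenne}. Our merit function is an opening in the sense of mathematical morphology \cite{serra}. Nearly optimal points of a random path are counted in \cite{grill,brownian}. Our variance count combines local information gain \cite{janz,iwazaki} with the finite-rank splitting of \cite{vakili}. The lower bound plants a bump as in \cite{scarlett17}, and balances search against settling as in bandits with infinitely many arms \cite{berry,wam}.

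Section~\ref{sec:problem} states the problem and reviews CUQB. Section~\ref{sec:method} presents the new method, Section~\ref{sec:theory} analyzes it, and Section~\ref{sec:conclusions} concludes.

\section{Constrained Optimization of Composite Functions}\label{sec:problem}

\subsection{Problem formulation}

Following \cite{cuqb}, we consider
\begin{align}\label{eq:problem}
\max_{x\in\X}\ f_0(x)\quad\text{subject to}\quad f_i(x)\ge0,\quad i=1,\dots,n,
\end{align}
where $f_i(x)=g_i(x,h(x))$. The outer functions $g_i$ are known, and $h:\R^d\to\R^m$ is drawn from a known GP. A query $x_t$ returns $h(x_t)$ plus independent $\mathcal N(0,\sigma^2I_m)$ noise, with $\sigma>0$. Given the first $t$ observations $\mathcal D_t$, we have $h(x)\sim\mathcal N(\mu_t(x),\Sigma_t(x))$. We write $|\cdot|$ for the Euclidean norm and $[u]^+=\max\{u,0\}$.

\begin{definition}[Order of the outer functions]
The outer functions have order $1$ if each $g_i(x,\cdot)$ is $1$-Lipschitz. They have order $s\in(1,2]$ if, in addition, they are differentiable in $y$ and
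\[
|g_i(x,y+v)-g_i(x,y)-\nabla_yg_i(x,y)^\top v|\le|v|^s\quad\text{for all }i,x,y,v.
\]
They have order $\infty$ if they are $1$-Lipschitz and affine in $y$. We set $1/\infty=0$.
\end{definition}

The unit constants are a normalization. Dividing $g_i$ by $L_i>0$ leaves the solutions of \eqref{eq:problem} unchanged and divides the associated regret or violation by $L_i$. Order $1$ is therefore the Lipschitz assumption of \cite{cuqb}.

\subsection{The CUQB algorithm}

Let $u_{i,t}(x)$ be the posterior quantile of $f_i(x)$ at level $1-\alpha_{i,t}/2$. CUQB queries a maximizer of $u_{0,t}$ over the set where $u_{i,t}\ge0$ for all $i\ge1$. It reports infeasibility when one of these constraint quantiles is negative on all of $\X$.

\subsection{Current challenges with CUQB}

CUQB examines the functions separately, so it may sample a point at which no value of $h(x)$ satisfies all the constraints. It also pursues a point whose promising values of $h(x)$ form a very thin set. Proposition~\ref{prop:cuqb} shows that its exponent cannot be lowered by a better analysis. On a continuous domain there is a further difficulty. If $m=1$ and $g_1(x,y)=-|y|$, then $u_{1,0}<0$ everywhere, and CUQB stops at once even when $h$ has a zero.

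\section{Proposed Boxed Upper Quantile Bound (BUQB) Method}\label{sec:method}

BUQB gives credit to an output value only if it lies in a whole box of comparably good values. The box is thin in one direction per constraint, and smoothness lets it be longer in the remaining directions.

\subsection{Boxed merit and quantile functions}

Choose tolerances $\Delta_0,\dots,\Delta_n\in[1/T,1]$, one for each function. Sort them as $\Delta_{(0)}\le\dots\le\Delta_{(n)}$, write $g_{(j)}$ for the function with tolerance $\Delta_{(j)}$, and put $\Delta_{(j)}=1$ for $j>n$. Define
\begin{align}\label{eq:sides}
\eps_j=\min\big\{\Delta_{(j)},\ \Delta_{(0)}^{1/s}\big\},\qquad j=1,\dots,m,
\end{align}
so that $1/T\le\eps_1\le\dots\le\eps_m\le1$. A \emph{box} is an image of $\prod_j[0,\eps_j/(2\sqrt m)]$ under an isometry of $\R^m$. A box $B$ is \emph{admissible at $x$} if $g_i(x,\cdot)\ge-\Delta_i$ on $B$ for all $i\ge1$.

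\begin{definition}[Boxed merit and quantile bound]
For $\alpha\in(0,1)$ and $Z\sim\mathcal N(0,I_m)$, let
\begin{align*}
G(x,y)&=\max\Big\{\min_{y'\in B}g_0(x,y'):\ B\ni y\text{ is admissible at }x\Big\},\\
u_t(x)&=\sup\Big\{\lambda\in\R:\ {\Pr}_Z\big\{G(x,\mu_t(x)+\Sigma_t(x)^{1/2}Z)\ge\lambda\big\}\ge\alpha\Big\},
\end{align*}
with the value $-\infty$ when the set is empty.
\end{definition}

\subsection{The BUQB sequential learning algorithm}

Algorithm~\ref{alg:buqb} maximizes $u_t$ and always breaks ties in the same order. The analysis uses this rule, which keeps the search from spreading over many equally promising regions. As in the theory of \cite{cuqb}, quantiles and maximizers are assumed to be computed exactly.

\begin{algorithm}[ht]
\caption{The Boxed Upper Quantile Bound (BUQB) algorithm}\label{alg:buqb}
\textbf{Input:} Domain $\X$; GP prior; horizon $T$; order $s$; tolerances $\Delta_i$; level $\alpha$.
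\begin{algorithmic}[1]
\For{$t=0$ to $T-1$}
\State If $u_t\equiv-\infty$ on $\X$, report infeasibility and stop.
\State Let $x_{t+1}$ be the lexicographically first maximizer of $u_t$ on $\X$.
\State Query $x_{t+1}$ and update the posterior.
\EndFor
\State Return a query $\hat x=x_{t+1}$ for which $\tr\Sigma_t(x_{t+1})$ is smallest.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis of BUQB}\label{sec:theory}

We first bound the regret and violations for arbitrary tolerances, and then show that the resulting trade-off is optimal. All proofs are in the appendices.

\subsection{Performance metrics}

Let $f_0^\star$ be the optimal value of \eqref{eq:problem}, or $-\infty$ if the problem is infeasible.

\begin{definition}[Cumulative regret and violation]
With sums over the queries actually made,
\[
R_T^+=\sum_{t\le T}[f_0^\star-f_0(x_t)]^+,\qquad V_{i,T}=\sum_{t\le T}[-f_i(x_t)]^+.
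\]
\end{definition}

The signed regret $\sum_t(f_0^\star-f_0(x_t))$ is at most $R_T^+$.

\subsection{Required assumptions}

\begin{assumption}\label{as:prior}
The function $h$ is a centered GP with continuous paths. Its RKHS $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\R^d;\R^m)$, with an equivalent norm, for some $\nu>0$.
\end{assumption}

This covers independent Mat\'ern-$\nu$ outputs with any length scales \cite{kanagawa}. It also covers correlated outputs whose kernel is a Mat\'ern-$\nu$ kernel times a positive definite matrix.

\begin{assumption}\label{as:outer}
The set $\X\subseteq[0,1]^d$ is nonempty and compact. The outer functions are continuous on $\X\times\R^m$ and have order $s\in[1,2]\cup\{\infty\}$.
\end{assumption}

For finite $\X$, continuity in $x$ is automatic. Both assumptions are in force from now on. The letters $c,C$ denote positive constants that depend only on $d$, $m$, $\sigma$ and the prior, and may change from line to line. In particular, they do not depend on $\X$, $n$ or the $g_i$. We fix $\delta\in(0,1)$ and write
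\[
a=d/\nu,\qquad \ell=\log(eT/\delta),\qquad M(w)=\prod_{j=1}^m\max\{1,w/\eps_j\}.
\]

\subsection{Cumulative regret and violation bounds}

The first step shows that $G$ represents \eqref{eq:problem} up to the tolerances and has no thin superlevel sets.

\begin{lemma}\label{lem:box}
For all $x\in\X$, $y\in\R^m$ and $w>0$:
\begin{itemize}
\item[(a)] if $g_i(x,y)\ge0$ for all $i\ge1$, then $G(x,y)\ge g_0(x,y)-\Delta_0$;
\item[(b)] if $G(x,y)>-\infty$, then $g_0(x,y)\ge G(x,y)$ and $g_i(x,y)\ge-\Delta_i$ for all $i\ge1$;
\item[(c)] $\vol\{y':|y'-y|\le w,\ G(x,y')\ge G(x,y)\}\ge c\,w^m/M(w)$.
\end{itemize}
\end{lemma}

Part (c) makes the quantile a valid upper bound at all points at once. Let $G_w(x,y)=\max_{|y'-y|\le w}G(x,y')$.

\begin{lemma}\label{lem:conf}
There is a constant $A\ge1$ with the following property. Put $\alpha=e^{-A\ell}$ and $w_t(x)=4\sqrt{A\ell\tr\Sigma_t(x)}$. With probability at least $1-\delta/2$, at every iteration $t<T$ and for all $x\in\X$,
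\[
G(x,h(x))\le u_t(x)\le G_{w_t(x)}(x,h(x)).
\]
\end{lemma}

Next we locate the queries. Call a pair $(\lambda,x)\in[-\infty,\infty)\times\X$ a \emph{label}, and call it finite if $\lambda>-\infty$. Write $(\lambda,x)\succeq(\lambda',x')$ if $\lambda>\lambda'$, or if $\lambda=\lambda'$ and $x$ is lexicographically no later than $x'$. This is a total order. Let $\mathcal C(w)$ be the set of $x\in\X$ such that
\[
G_w(x,h(x))>-\infty\quad\text{and}\quad (G_w(x,h(x)),x)\succeq(G(x',h(x')),x')\ \text{ for all }x'\in\X.
\]
Under Lemma~\ref{lem:conf}, every query of width at most $w$ lies in $\mathcal C(w)$. This set is small, because among too many separated candidates one would very likely beat the others.

\begin{lemma}\label{lem:cover}
With probability at least $1-\delta/2$, for every $w\in\{1,\frac12,\frac14,\dots\}$ with $w\ge T^{-1/2}$, the set $\mathcal C(w)$ is covered by at most $C\ell M(w)$ cubes of side $C(\sqrt\ell\,w)^{1/\nu}$.
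\end{lemma}

A small cube, in turn, can receive only a limited number of uncertain queries.

\begin{lemma}\label{lem:count}
Let $0<\eta\le1$ and let $Q$ be a cube of side $\eta^{1/\nu}$. For any query sequence, at most $C\ell\eta^{-2}$ indices $t<T$ satisfy both $x_{t+1}\in Q$ and $\tr\Sigma_t(x_{t+1})\ge\eta^2$.
\end{lemma}

These lemmas give the main upper bound. The cost of exploration is
\begin{align}\label{eq:Gamma}
\Gamma=\max_{1\le J\le m}\ (\eps_1\cdots\eps_J)^{-\frac{\nu+d}{J\nu+d}}.
\end{align}

\begin{theorem}\label{thm:upper}
Run BUQB with any tolerances in $[1/T,1]$ and with $\alpha$ as in Lemma~\ref{lem:conf}. With probability at least $1-\delta$, it does not report infeasibility if \eqref{eq:problem} is feasible, and
\[
R_T^+\le T\Delta_0+W_T,\qquad V_{i,T}\le T\Delta_i+W_T\quad(1\le i\le n),
\]
where $W_T=C\ell^{4+d/\nu}(\sqrt T+\Gamma)$.
\end{theorem}

\subsection{Lower bounds and optimal trade-offs}

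Suppose that the two smallest tolerances have a common value $\Delta$. Then $\eps_1=\Delta$ and $\Gamma\ge1/\Delta$. If $\Gamma\le T\Delta$, it follows that $\sqrt T\le T\Delta$, and BUQB meets all the budgets $T\Delta_i$ up to logarithmic factors. The next theorem is the converse.

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $T\ge C$, $\Delta_{(0)}=\Delta_{(1)}=\Delta$ and $\Gamma\ge T\Delta$. There is a problem of order $s$, with $|\X|\le T^C$ and feasible for every $h$, on which the following holds. For any algorithm that makes $T$ queries, even a randomized one that knows the prior and the outer functions,
\[
\Pr\big\{R_T^+\ge cT\Delta_0\ \text{ or }\ V_{i,T}\ge cT\Delta_i\text{ for some }i\big\}\ge c.
\]
\end{theorem}

These problems have finite domains of polynomial size, so they lie within the setting of \cite{cuqb}. Call $(b_0,\dots,b_n)\in[0,1)^{n+1}$ \emph{attainable} if, for each fixed $\delta$, some algorithm avoids a false report of infeasibility and has $R_T^+=\tO(T^{b_0})$ and $V_{i,T}=\tO(T^{b_i})$ with probability at least $1-\delta$, uniformly over problems of order $s$.

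\begin{corollary}\label{cor:region}
Let $n\ge1$. Sort the exponents as $b_{(0)}\le\dots\le b_{(n)}$, put $b_{(j)}=1$ for $j>n$, and suppose that $b_{(0)}=b_{(1)}=b$. The exponents are attainable if and only if
\begin{align}\label{eq:region}
\sum_{j=1}^J\max\Big\{1-b_{(j)},\ \frac{1-b}{s}\Big\}\le b\,\frac{J\nu+d}{\nu+d}\qquad\text{for }J=1,\dots,m.
\end{align}
In that case BUQB attains them with $\Delta_i=T^{b_i-1}$.
\end{corollary}

For $n\ge2$, this includes every choice of a common violation exponent $b\le b_0$. When $s=\infty$ and $n=2\le m$, for example, \eqref{eq:region} becomes
\[
b\ge\frac12,\qquad b_0\ge2-b\,\frac{3\nu+2d}{\nu+d}.
\]
Taking all exponents equal gives the direct improvement of \cite[Theorem 1]{cuqb}.

\begin{corollary}\label{cor:balanced}
Let $n\ge1$ and let $\kappa$ be as in \eqref{eq:kappa}. BUQB with $\Delta_i=T^{\kappa-1}$ satisfies
\[
\max\{R_T^+,V_{1,T},\dots,V_{n,T}\}\le C\ell^{4+d/\nu}\,T^\kappa
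\]
with probability at least $1-\delta$. For each $T\ge C$, there is a problem of order $s$ on which this maximum is at least $cT^\kappa$ with probability at least $c$, for every algorithm that makes $T$ queries.
\end{corollary}

The upper bound applies to unconstrained problems by adding the constraint $g_1\equiv0$. It holds for all $T$ at once if BUQB is restarted with horizons $2^p$ and failure probabilities $\delta2^{-p-1}$, $p\ge0$. Table~\ref{tab:rates} lists some values of $\kappa$.

\begin{table}[ht]
\centering
\caption{Exponent of $T$ in regret and violation for $\nu=3/2$ and $d=m=4$.}\label{tab:rates}
\begin{tabular}{lcccc}\hline
 & $n=1$ & $n=2$ & $n=3$ & $n\ge4$\\\hline
CUQB guarantee & 0.786 & 0.786 & 0.786 & 0.786\\
Optimal, Lipschitz ($s=1$) & 0.688 & 0.688 & 0.688 & 0.688\\
Optimal, smooth ($s=2$) & 0.579 & 0.623 & 0.660 & 0.688\\
Optimal, affine ($s=\infty$) & 0.500 & 0.611 & 0.660 & 0.688\\\hline
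\end{tabular}
\end{table}

A change of algorithm is needed to obtain this improvement.

\begin{proposition}\label{prop:cuqb}
For every $m$ and $T$ there is a finite problem of order $1$ with two constraints, feasible for every $h$, on which CUQB with any levels $\alpha_{i,t}\le1/2$ always has $V_{1,T}+V_{2,T}\ge cT^{(\nu+d)/(2\nu+d)}$.
\end{proposition}

\subsection{Convergence rate and infeasibility declaration}

The same rates hold for the returned point, without a penalty parameter.

\begin{corollary}\label{cor:point}
With probability at least $1-\delta$, BUQB either correctly reports infeasibility or returns a point with
\[
f_0^\star-f_0(\hat x)\le\Delta_0+W_T/T,\qquad f_i(\hat x)\ge-\Delta_i-W_T/T\quad(1\le i\le n).
\]
\end{corollary}

On this event, infeasibility is reported whenever no point satisfies the relaxed constraints jointly. No single constraint has to fail on all of $\X$.

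\section{Conclusions}\label{sec:conclusions}

For hybrid models with Mat\'ern priors, the optimal rates of regret and violation are polynomially smaller than the information gain bound. They depend on the number of constraints, the number of outputs and the smoothness of the outer functions, and BUQB attains them up to logarithmic factors.

Three questions remain besides those factors. First, we have not determined the trade-off when one exponent is strictly smaller than all the others. Second, the hard problems vary rapidly with $x$, as the assumptions of \cite{cuqb} allow, and regularity in $x$ may permit faster rates. Third, evaluating $G$ requires a search over boxes. We have not studied its efficient approximation or tested BUQB numerically.

\appendix
\section{Auxiliary Facts}

\subsection{Maximizers and posterior covariances}

The boxes containing $y$ are $y+O(B_0-p)$, where $B_0$ is a fixed box, $O$ is orthogonal and $p\in B_0$. The pairs $(O,p)$ form a compact set, and admissibility is a closed condition. Hence $G$ and $G_w$ are upper semicontinuous, and the maxima defining them are attained when finite. By left continuity in $\lambda$, we have $u_t(x)\ge\lambda$ exactly when the probability in the definition of $u_t$ is at least $\alpha$. Fatou's lemma then shows that $u_t$ is upper semicontinuous. Each set of maximizers used in this paper is therefore compact and has a lexicographically first element. This element is obtained by successive minimization of coordinates and is measurable.

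Let $K_0$ be the prior covariance. The Sobolev embedding of $\mathcal H$ into bounded H\"older functions of exponent $\min\{\nu,1\}/2$ gives
\begin{align}\label{eq:holder}
\tr K_0(x,x)\le C,\qquad \E|h(x)-h(x')|^2\le C|x-x'|^{\min\{\nu,1\}}.
\end{align}
We also use the variational form of the posterior covariance, which follows from the Woodbury identity:
\begin{align}\label{eq:var}
v^\top\Sigma_t(x)v=\sup_{0\ne f\in\mathcal H}\frac{(v^\top f(x))^2}{\|f\|_{\mathcal H}^2+\sigma^{-2}\sum_{t'\le t}|f(x_{t'})|^2}.
\end{align}

\subsection{Independent local perturbations}

Fix a smooth $\phi:\R^d\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^d$ and is supported in $(-\frac12,\frac12)^d$. Let $0<r\le1$ and let $\mathcal Z$ be a finite subset of a translate of $r\Z^d$. For $z\in\mathcal Z$, put $\phi_z(x)=\phi((x-z)/r)$ and call $Q_z=z+[-\frac r4,\frac r4]^d$ the \emph{core} of $z$.

\begin{lemma}\label{lem:bump}
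There is a constant $c_0>0$ such that, with $\tau=c_0r^\nu$,
\begin{align}\label{eq:bumpnorm}
\Big\|\tau\sum_zv_z\phi_z\Big\|_{\mathcal H}^2\le\sum_z|v_z|^2\qquad\text{for all }v_z\in\R^m.
\end{align}
Moreover, $h$ can be realized as $h'+\tau\sum_z\xi_z\phi_z$, where the $\xi_z$ are independent $\mathcal N(0,I_m)$ vectors and $h'$ is a continuous GP independent of them.
\end{lemma}

\begin{proof}
Let $f=\sum_zv_z\phi_z$. The supports are disjoint, so $\|f\|_{H^p}^2\le Cr^{d-2p}\sum_z|v_z|^2$ for $p=0$ and $p=\lceil\nu+d/2\rceil$. H\"older's inequality on the Fourier side gives the same bound for $p=\nu+d/2$, which proves \eqref{eq:bumpnorm}.

For a finite linear combination $\lambda$ of evaluations of coordinates, \eqref{eq:bumpnorm} yields
\[
\operatorname{Var}\lambda(h)=\sup_{\|f\|_{\mathcal H}\le1}\lambda(f)^2\ge\sup_{\sum|v_z|^2\le1}\lambda\Big(\tau\sum_zv_z\phi_z\Big)^2=\operatorname{Var}\lambda\Big(\tau\sum_z\xi_z\phi_z\Big).
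\]
The difference of the two kernels is thus a covariance kernel, which we take for $h'$. It obeys \eqref{eq:holder}, so $h'$ has a continuous version.
\end{proof}

\section{Proofs for Theoretical Results in Section~\ref{sec:theory}}

\subsection{Proof of Lemma~\ref{lem:box}}

For (a), it suffices to find a box containing $y$ on which $g_i(x,\cdot)\ge g_i(x,y)-\Delta_i$ for all $i\ge0$. Every box has diameter at most $\eps_m/2\le\Delta_{(0)}^{1/s}/2$. If $s=1$, any box containing $y$ will do.

If $s>1$, let $p_j=\nabla_yg_{(j)}(x,y)$, so $|p_j|\le1$. Choose an orthonormal basis $o_1,\dots,o_m$ with $p_j\in\operatorname{span}(o_1,\dots,o_j)$ for $1\le j\le\min\{n,m\}$. Change signs so that $p_0^\top o_j\ge0$ for all $j$. Consider the box of points $y+v$ with $v=\sum_jt_jo_j$ and $0\le t_j\le\eps_j/(2\sqrt m)$. On this box $p_0^\top v\ge0$, and
\[
|p_j^\top v|\le\eps_{\min\{j,m\}}/2\le\Delta_{(j)}/2\qquad(1\le j\le n).
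\]
The Taylor remainder is at most $|v|^s\le\Delta_{(0)}/2$ if $s\le2$, and is zero if $s=\infty$. This proves (a).

Part (b) holds because $y$ belongs to the box attaining $G(x,y)$. For (c), we may assume $G(x,y)>-\infty$. Then $G(x,\cdot)\ge G(x,y)$ on that same box. It contains a rectangle through $y$ with sides $\min\{w,\eps_j\}/(2\sqrt m)$. This rectangle has diameter at most $w$ and volume $(2\sqrt m)^{-m}w^m/M(w)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:conf}}

In \eqref{eq:var}, take $f$ to be $v$ times a fixed smooth, compactly supported function equal to $1$ on $[0,1]^d$. Together with \eqref{eq:holder}, this shows that the eigenvalues of $\Sigma_t(x)$ lie in $[c/T,C]$ for $t<T$.

Given $\mathcal D_t$, consider the centered Gaussian process
\[
(x,v)\mapsto\frac{v^\top(h(x)-\mu_t(x))}{(v^\top\Sigma_t(x)v)^{1/2}},\qquad x\in[0,1]^d,\ |v|=1.
\]
It has unit variance. Conditioning does not increase variances, so by \eqref{eq:holder} its canonical distance is at most $C\sqrt T(|x-x'|^{\min\{\nu,1\}/2}+|v-v'|)$. Dudley's entropy bound shows that its expected supremum is at most $C\sqrt{\log(eT)}$. By the Borell--TIS inequality, the supremum exceeds its mean by $u$ with probability at most $e^{-u^2/2}$ (see \cite[Theorems 1.3.3 and 2.1.1]{adler} for both results). A union bound over $t$ gives, with probability at least $1-\delta/2$,
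\begin{align}\label{eq:maha}
|\Sigma_t(x)^{-1/2}(h(x)-\mu_t(x))|\le C_0\sqrt\ell\qquad\text{for all }t<T,\ x\in\X.
\end{align}

Assume \eqref{eq:maha}. Lemma~\ref{lem:box}(c) with $w=1/T$ provides a set of volume at least $cT^{-m}$, within distance $1/T$ of $h(x)$, on which $G(x,\cdot)\ge G(x,h(x))$. Its points satisfy $|\Sigma_t(x)^{-1/2}(y-\mu_t(x))|\le C\sqrt\ell$, so the density of $\mathcal N(\mu_t(x),\Sigma_t(x))$ there is at least $ce^{-C\ell}$. The set thus has mass at least $e^{-A\ell}$ for a large enough constant $A\ge\max\{1,C_0^2\}$. This is the first inequality.

By Gaussian concentration, the mass outside the ball of radius $(1+2\sqrt{A\ell})\sqrt{\tr\Sigma_t(x)}$ around $\mu_t(x)$ is at most $e^{-2A\ell}<\alpha$. If $u_t(x)$ is finite, this ball therefore contains a point $y$ with $G(x,y)\ge u_t(x)$. By \eqref{eq:maha}, $|y-h(x)|\le w_t(x)$, which gives the second inequality. \hfill$\square$

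\subsection{Proof of Lemma~\ref{lem:cover}}

Let $\Lambda=C_1\ell$, with $C_1\ge1$ chosen at the end, and let $\rho=\sqrt m+\sqrt{2\Lambda}$. Fix $w$, and put $\tau=\rho w$ and $r=(\tau/c_0)^{1/\nu}$. If $r>1$, one cube of side $r$ covers $\X$. Otherwise the cores of the $2^d$ lattices $z_0+r\Z^d$, $z_0\in\{0,r/2\}^d$, cover $\R^d$, and we treat each lattice separately.

Let $\mathcal Z$ consist of the points of one lattice whose cores meet $\X$, so $|\mathcal Z|\le Cw^{-a}$. Apply Lemma~\ref{lem:bump} and condition on $h'$. On $Q_z$ we have $h=h'+\tau\xi_z$. With maxima taken in the order $\succeq$, define
\begin{align*}
X_z(\xi)&=\max_{x\in Q_z\cap\X}\big(G(x,h'(x)+\tau\xi),\,x\big),\\
Y_z(\xi)&=\max_{x\in Q_z\cap\X}\big(G_w(x,h'(x)+\tau\xi),\,x\big).
\end{align*}
Write $X_z$ and $Y_z$ for the values at $\xi_z$. These pairs are independent across $z$. Labels from different cores are distinct, so if $Q_z$ meets $\mathcal C(w)$, then
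\begin{align}\label{eq:unbeaten}
Y_z\text{ is finite, and no }z'\ne z\text{ has }X_{z'}\succeq Y_z.
\end{align}

\emph{Step 1: comparing the two labels.} We claim that there is $K=CM(w)\ge1$ such that, for every finite label $\theta$,
\begin{align}\label{eq:compare}
\Pr\{Y_z\succeq\theta,\ |\xi_z|\le\rho\}\le K\Pr\{X_z\succeq\theta\}.
\end{align}
Let $\mathcal A=\{\xi:X_z(\xi)\succeq\theta\}$, and note that $w/\tau=1/\rho\le1$. For $p\in\mathcal A$, apply Lemma~\ref{lem:box}(c) at the point $x$ attaining $X_z(p)$. It shows that $\mathcal A$ fills at least a fraction $c/M(w)$ of the ball of radius $1/\rho$ around $p$.

Take a maximal set $P\subseteq\mathcal A\cap\{|p|\le\rho+1\}$ with pairwise distances greater than $2/\rho$. If $Y_z(\xi)\succeq\theta$ and $|\xi|\le\rho$, then $\xi$ is within $1/\rho$ of a point of $\mathcal A$, and hence within $3/\rho$ of a point of $P$. On a ball of radius $3/\rho$ around $p\in P$, the standard normal density varies by a factor of at most $e^{6(\rho+4)/\rho}\le e^{30}$. The mass of that ball is therefore at most $CM(w)$ times the mass of $\mathcal A\cap\{|\xi-p|\le1/\rho\}$. The latter sets are disjoint, and summing over $P$ proves \eqref{eq:compare}.

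\emph{Step 2: few cores have a high label.} On the finite labels, define
\begin{align*}
\Phi(\theta)&=\sum_z\Pr\{X_z\succeq\theta\},\qquad U=\{\theta:\Phi(\theta)\le\Lambda\},\\
\pi(\cdot)&=\sum_z\Pr\{Y_z\in\cdot\,,\ |\xi_z|\le\rho\}.
\end{align*}
The order is total and Borel. Fubini's theorem and \eqref{eq:compare} give
\[
\pi(U)^2\le2\int_U\pi\{\theta':\theta'\succeq\theta\}\,d\pi(\theta)\le2K\Lambda\,\pi(U).
\]
Thus the number $S$ of $z$ with $Y_z\in U$ and $|\xi_z|\le\rho$ is a sum of independent indicators with mean at most $2K\Lambda$. Consequently,
\[
\Pr\{S\ge5K\Lambda\}\le e^{2(e-1)K\Lambda-5K\Lambda}\le e^{-\Lambda}.
\]

\emph{Step 3: the other cores are beaten.} Condition also on $\xi_z$, and suppose that $Y_z$ is finite and outside $U$. By independence, \eqref{eq:unbeaten} has probability at most $e^{-(\Phi(Y_z)-1)}\le e^{1-\Lambda}$. Also $\Pr\{|\xi_z|>\rho\}\le e^{-\Lambda}$.

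It follows that, except with probability $5|\mathcal Z|e^{-\Lambda}$, at most $5K\Lambda\le C\ell M(w)$ cores of this lattice meet $\mathcal C(w)$. Summing over the lattices and the values of $w$ gives a failure probability of at most $CT^{a/2}e^{-\Lambda}$. This is at most $\delta/2$ when $C_1$ is large enough. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:count}}

First consider a cube $Q'$ of side $r\le1$. Split $f\in\mathcal H$ as $f_{\rm lo}+f_{\rm hi}$ by cutting its Fourier transform at $|\omega|=1/r$. Put $p=\lfloor\nu\rfloor+1$, and let $Pf$ be the Taylor polynomial of $f_{\rm lo}$ of degree $p-1$ at the center of $Q'$. By the Cauchy--Schwarz inequality, on $Q'$,
\begin{align*}
|f_{\rm hi}|^2&\le C\|f\|_{\mathcal H}^2\int_{|\omega|>1/r}|\omega|^{-2\nu-d}\,d\omega,\\
|f_{\rm lo}-Pf|^2&\le Cr^{2p}\|f\|_{\mathcal H}^2\int_{|\omega|\le1/r}|\omega|^{2p-2\nu-d}\,d\omega.
\end{align*}
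Hence $|f-Pf|\le Cr^\nu\|f\|_{\mathcal H}$ on $Q'$. The linear map $P$ is bounded and has rank at most $C$.

Suppose that $N\ge1$ of the indices in question have their query in $Q'$. Let $\mathbf K$ be the $Nm\times Nm$ prior covariance matrix of $h$ at these queries. The splitting $\mathcal H=(\ker P)^\perp\oplus\ker P$ gives $\mathbf K=\mathbf K_1+\mathbf K_2$. Both terms are positive semidefinite, with $\operatorname{rank}\mathbf K_1\le C$, $\tr\mathbf K_1\le CN$ and $\tr\mathbf K_2\le CNr^{2\nu}$. Therefore
\begin{align*}
\log\det(I+\sigma^{-2}\mathbf K)&\le\log\det(I+\sigma^{-2}\mathbf K_1)+\sigma^{-2}\tr\mathbf K_2\\
&\le C\log(1+N)+CNr^{2\nu}.
\end{align*}
By successive Schur complements, the left side equals $\sum_{i=1}^N\log\det(I+\sigma^{-2}\tilde\Sigma_i)$. Here $\tilde\Sigma_i$ is the posterior covariance at the $i$th of these queries given only the preceding $i-1$ of them. By \eqref{eq:var} and \eqref{eq:holder}, $\eta^2\le\tr\tilde\Sigma_i\le C$, so the sum is at least $cN\eta^2$.

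Take $r$ to be a sufficiently small constant multiple of $\eta^{1/\nu}$. Then $N\le C\eta^{-2}\log(1+T)$, and a bounded number of such cubes covers $Q$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}

Work on the events of Lemmas~\ref{lem:conf} and \ref{lem:cover}, and write $w_t=w_t(x_{t+1})$. If \eqref{eq:problem} is feasible, it has a solution $x^\star$, and Lemma~\ref{lem:box}(a) gives
\[
\max_xu_t(x)\ge G(x^\star,h(x^\star))\ge f_0^\star-\Delta_0.
\]
In that case infeasibility is not reported. Whenever a query is made, there is a point $y$ with $|y-h(x_{t+1})|\le w_t$ and $G(x_{t+1},y)\ge u_t(x_{t+1})>-\infty$. Lemma~\ref{lem:box}(b) and the Lipschitz property imply
\begin{align}\label{eq:instant}
f_0^\star-f_0(x_{t+1})\le\Delta_0+w_t,\qquad -f_i(x_{t+1})\le\Delta_i+w_t.
\end{align}
It remains to show that $\sum_tw_t\le W_T$.

Let $w\in[T^{-1/2},1]$ be a power of $2$, and let $N(w)$ count the queries with $w/2<w_t\le w$. For such a query and any $x\in\X$, the selection rule gives
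\[
(G_w(x_{t+1},h(x_{t+1})),x_{t+1})\succeq(u_t(x_{t+1}),x_{t+1})\succeq(u_t(x),x)\succeq(G(x,h(x)),x).
\]
Thus $x_{t+1}\in\mathcal C(w)$. Also $\tr\Sigma_t(x_{t+1})\ge\eta^2$, where $\eta=w/(8\sqrt{A\ell})$. The unit cube is covered by $C\ell^{a/2}w^{-a}$ cubes of side $\eta^{1/\nu}$. By Lemma~\ref{lem:cover}, $\mathcal C(w)$ is covered by $C\ell^{1+a}M(w)$ such cubes. Lemma~\ref{lem:count} now gives
\[
wN(w)\le C\ell^{3+a}\,w^{-1}\min\{w^{-a},M(w)\}.
\]

Put $\Pi_J=\eps_1\cdots\eps_J$ and $\Pi_0=1$. The $\eps_j$ are sorted, so $M(w)=\max_{0\le J\le m}w^J/\Pi_J$. For $J=0$ we use $w^{-1}\le\sqrt T$. For $J\ge1$,
\[
\min\{w^{-1-a},\ w^{J-1}/\Pi_J\}\le\Pi_J^{-(1+a)/(J+a)}\le\Gamma,
\]
since the first term decreases in $w$, the second does not, and they agree when $w^{J+a}=\Pi_J$. There are at most $C\ell$ values of $w$, so together they contribute at most $C\ell^{4+a}(\sqrt T+\Gamma)$.

Queries with $w_t\le T^{-1/2}$ contribute at most $\sqrt T$. By Lemma~\ref{lem:count} and a cover of the unit cube, at most $C\ell^{2+a/2}$ queries have $w_t>1$, and each has $w_t\le C\sqrt\ell$. Adding the three contributions completes the proof. \hfill$\square$

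\subsection{Proof of Theorem~\ref{thm:lower}}

We build many clusters of points so that, with constant probability, exactly one cluster is worth finding and the search for it exceeds the budget.

\emph{Step 1: scales.} Put $\omega=\Gamma^{-1/(1+a)}=\min_{1\le J\le m}\Pi_J^{1/(J+a)}$, and fix a minimizing $J$. Then $\Pi_J=\omega^{J+a}$ and $\Pi_{J-1}\ge\omega^{J-1+a}$, so
\[
1/T\le\Delta=\eps_1\le\dots\le\eps_J\le\omega.
\]
Since $\Gamma\ge\max\{1/\Delta,T\Delta\}\ge\sqrt T$, the number $\omega$ is small when $T$ is large. Let $k'$ be the largest $j\le J$ with $\eps_j=\Delta_{(j)}$. Then $1\le k'\le n$, $\eps_j=\Delta_{(j)}$ for $j\le k'$, and $\eps_j=\Delta^{1/s}$ for $k'<j\le J$. If $s=\infty$, then $k'=J$.

Let $\tau=L\omega$, where the constant $L\ge1$ is fixed in Step 3, and let $r=(\tau/c_0)^{1/\nu}$. Let $\mathcal Z$ be the centers of the $N=\lfloor1/r\rfloor^d$ grid cubes of side $r$ in $[0,1]^d$. For large $T$ we have $N\ge8$ and
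\begin{align}\label{eq:scales}
cL^{-J-a}\le N\Pi_J/\tau^J\le CL^{-J-a},\qquad \Gamma\le CL^{1+a}N/\tau,
\end{align}
with $c,C$ independent of $L$. Write $h=h'+\tau\sum_z\xi_z\phi_z$ as in Lemma~\ref{lem:bump}.

\emph{Step 2: the problem.} For each $z\in\mathcal Z$, choose distinct points $x_{z,q}\in Q_z$ indexed by $q\in\tau\Z^J\cap[-T,T]^J$. They form \emph{cluster} $z$. By continuity of $h$, we can place them so close to $z$ that
\begin{align}\label{eq:close}
|h(x_{z,q})-h(z)|\le\Delta/(2m)\quad\text{for all }z,q
\end{align}
with probability at least $19/20$. Let $\X$ consist of the clusters and the origin. Then $|\X|\le T^C$.

For $s\le2$, let $\psi(u)=|u|^s$ if $|u|\le1$ and $\psi(u)=1+s(|u|-1)$ otherwise. For $v\in\R^J$, set
\[
\varphi_j(v)=\frac{v_j}{\eps_j}\quad(1\le j\le k'),\qquad
\varphi_0(v)=-\sum_{j=1}^{k'}\frac{v_j}{\eps_j}-\sum_{j=k'+1}^J\frac{\psi(v_j)}{\Delta},
\]
and $\varphi_j=0$ for $j>k'$. Write $\bar y$ for the first $J$ coordinates of $y$. With $c_1=1/(4m)$, define
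\[
g_{(j)}(0,y)=0,\qquad g_{(j)}(x_{z,q},y)=c_1\Delta_{(j)}\big(2+\varphi_j(\bar y-q)\big)\qquad(0\le j\le n).
\]
These functions have order $s$. Indeed, $\eps_j\ge\Delta$, $\psi$ is $2$-Lipschitz, and for $s>1$ its derivative is $(s-1)$-H\"older with constant $4$. When $s=\infty$, no term with $\psi$ occurs. The origin is always feasible, so $f_0^\star\ge0$.

Put $\|v\|=\max_{j\le J}|v_j|/\eps_j$. We claim that
\begin{align}\label{eq:geometry}
\|v\|\le\frac1m\ \Rightarrow\ \min_j\varphi_j(v)\ge-1,\qquad
\|v\|\ge1\ \Rightarrow\ \min_j\varphi_j(v)\le-\frac{\|v\|}{m+1}.
\end{align}
For $k'<j\le J$ we have $\psi(\eps_j)=\Delta$. By convexity, $\psi(v_j)/\Delta\le|v_j|/\eps_j$ when $|v_j|\le\eps_j$, and the reverse inequality holds when $|v_j|\ge\eps_j$. The first implication follows. For the second, let $\lambda=-\min_{0\le j\le k'}\varphi_j(v)$. All summands in
\[
\sum_{j=0}^{k'}(\varphi_j(v)+\lambda)+\sum_{j=k'+1}^J\frac{\psi(v_j)}{\Delta}=(k'+1)\lambda
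\]
are nonnegative. Hence $(m+1)\lambda$ bounds $|v_j|/\eps_j$ for $j\le k'$ and $\psi(v_j)/\Delta$ for $j>k'$, which proves the claim.

Define the normalized loss and the distance of a cluster from the lattice by
\[
\mathcal L(x)=\frac{[f_0^\star-f_0(x)]^+}{\Delta_0}+\sum_{i=1}^n\frac{[-f_i(x)]^+}{\Delta_i},\qquad
D_z=\min_{q\in\tau\Z^J}\|\bar h(z)-q\|.
\]
At most $m+2$ terms of $\mathcal L$ can ever be nonzero. It therefore suffices to show that $\mathcal L_T=\sum_{t\le T}\mathcal L(x_t)\ge cT$ with probability at least $c$.

If \eqref{eq:close} holds and $D_z\ge8(m+1)$, then $\|\bar h(x_{z,q})-q\|\ge D_z/2$ for every $q$. Using \eqref{eq:geometry} and $f_0^\star\ge0$, we obtain
\begin{align}\label{eq:loss}
\mathcal L\ge\frac{c_1D_z}{4(m+1)}\ge c_1\quad\text{throughout cluster }z.
\end{align}

\emph{Step 3: typical paths.} Let $H_z$ be the event that \eqref{eq:close} holds and
\[
|h(z)|\le T/2,\qquad|\xi_z|\le\sqrt{20m},\qquad D_z\ge\eta\tau/\Delta,\qquad\min_{z'}D_{z'}\ge8(m+1).
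\]
A standard normal variable $\xi$ satisfies $\Pr\{\dist(b+\xi,\Z)\le u\}\le Cu$ for all $b\in\R$ and $u>0$. Conditioning on $h'$, we see that the last two conditions fail with probabilities at most $C\eta$ and $CN\Pi_J/\tau^J$. By \eqref{eq:scales}, we can fix $\eta$ small and $L$ large so that both are at most $1/20$. From now on constants may depend on these choices. For large $T$, each of the five conditions fails with probability at most $1/20$, so $\Pr(H_z)\ge3/4$.

\emph{Step 4: planting a good cluster.} Let $q_z\in\tau\Z^J$ be nearest to $\bar h'(z)$, and let
\[
S_z=\big\{\xi\in\R^m:\ \|\bar h'(z)+\tau\bar\xi-q_z\|\le1/(2m),\ \ |\xi_j|\le1\text{ for }j>J\big\}.
\]
This set lies in $[-1,1]^m$ and has volume at least $c\Pi_J/\tau^J\ge c/N$. Given $h'$, draw $\zeta_z$ uniformly from $S_z$, independently of the $\xi$'s. Put $h^z=h+\tau(\zeta_z-\xi_z)\phi_z$. The normal density is bounded below on $[-1,1]^m$, so, as measures,
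\begin{align}\label{eq:dominate}
\operatorname{Law}(h)\ge(c/N)\operatorname{Law}(h^z).
\end{align}

Let $\mathcal W_z$ be the set of paths for which $\mathcal L\ge c_1$ at every point of $\X$ outside cluster $z$. These sets are disjoint, because $\mathcal L$ vanishes at an optimal point.

We claim that $h^z\in\mathcal W_z$ on $H_z$. Planting adds one vector on all of $Q_z$ and leaves the other cores unchanged. It thus preserves \eqref{eq:close}, and \eqref{eq:loss} still applies to the other clusters. For large $T$, we have $q_z\in[-T,T]^J$ on $H_z$, and $\|\bar h^z(x_{z,q_z})-q_z\|\le1/m$. By \eqref{eq:geometry}, the point $x_{z,q_z}$ is feasible with objective at least $c_1\Delta_0$. The origin therefore also has loss at least $c_1$, as claimed.

\emph{Step 5: the planted cluster is often missed.} Let $c_2\le c_1/2$ be a small constant. We may assume $\Pr\{\mathcal L_T\ge c_2T\}\le1/8$, since otherwise we are done.

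Fix $h'$, the $\xi$'s and the $\zeta$'s. Write $P_h$ for probability over the noise and the algorithm when the path is $h$, and let $n_z$ count the queries in cluster $z$. Modify the algorithm so that it halts just before any query that would bring its total loss, computed for this fixed $h$, to $c_2T$ or more. Let $\tilde n_z$ be the counts for the halted algorithm. On $H_z$, \eqref{eq:loss} shows that each query in cluster $z$ costs at least $c\tau/\Delta$. By $T\Delta\le\Gamma$ and \eqref{eq:scales},
\[
\sum_z\mathbf 1_{H_z}\tilde n_z\le Cc_2T\Delta/\tau\le Cc_2N/\tau^2.
\]
Run this same halted algorithm under $h$ and under $h^z$. By the chain rule, the Kullback--Leibler divergence between the two laws of its history is
\[
\mathrm{KL}_z=\frac{\tau^2|\zeta_z-\xi_z|^2}{2\sigma^2}\,\E_h\tilde n_z.
\]
Hence $N^{-1}\sum_z\mathbf 1_{H_z}\mathrm{KL}_z\le Cc_2$, and we fix $c_2$ so that this is at most $1/8$. Pinsker's inequality, applied to the event that the algorithm does not halt and $n_z\le T/2$, gives
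\[
P_{h^z}\{n_z\le T/2\}\ge P_h\{\mathcal L_T<c_2T,\ n_z\le T/2\}-\sqrt{\mathrm{KL}_z/2}.
\]
At most one cluster has $n_z>T/2$. Multiplying by $\mathbf 1_{H_z}$, averaging, and using Jensen's inequality, we get
\[
\frac1N\sum_z\E\big[\mathbf 1_{H_z}P_{h^z}\{n_z\le T/2\}\big]\ge\frac78-\frac1N-\frac14-\frac14\ge\frac14.
\]
Finally, \eqref{eq:dominate} and the disjointness of the $\mathcal W_z$ give
\[
\Pr\{\mathcal L_T\ge c_1T/2\}\ge\sum_z\Pr\{h\in\mathcal W_z,\ n_z\le T/2\}\ge c/4.
\]
This completes the proof. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:region}}

With $\Delta_i=T^{b_i-1}$ and $T>1$, condition \eqref{eq:region} says exactly that $\Gamma\le T^b$. Its case $J=1$ says that $b\ge1/2$. Sufficiency thus follows from Theorem~\ref{thm:upper}.

If \eqref{eq:region} fails, it still fails for $b_i'=b_i+\eta$ with $\eta>0$ small. Theorem~\ref{thm:lower} applies with $\Delta_i=T^{b_i'-1}$. For every large $T$, it gives a problem on which, with probability at least $c$, one of the $n+1$ quantities is at least $cT^{b_i+\eta}$. That problem is always feasible, so stopping early is also an error. This rules out attainability for $\delta<c$. \hfill$\square$

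\subsection{Proof of Corollary~\ref{cor:balanced}}

Take all tolerances equal to $\Delta$, and put $E_J=\min\{J,k\}+[J-k]^+/s$. Then $\Pi_J=\Delta^{E_J}$. The ratio $E_J/(J\nu+d)$ increases for $J\le k$ and is monotone for $J\ge k$. Its maximum is therefore attained at $J=k$ or $J=m$, and equals $1/\chi$. Hence $\Gamma=\Delta^{-(\nu+d)/\chi}$. For $\Delta=T^{\kappa-1}$ we get $\Gamma=T\Delta=T^\kappa$. Also $\kappa\ge1/2$, since $\chi\le\nu+d$. Theorems~\ref{thm:upper} and \ref{thm:lower} give the two claims. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:cuqb}}

Let $r=1/\lceil T^{1/(2\nu+d)}\rceil$. Let $\X$ consist of the origin and the centers $z$ of the $r^{-d}$ grid cubes of side $r$. All outer functions vanish at the origin. At the centers, set
\[
g_0=1,\qquad g_1=\eta\big(\sin(y_1/\eta)-\tfrac12\big),\qquad g_2=\eta\big(-\sin(y_1/\eta)-\tfrac12\big),
\]
where $\eta=c_3r^\nu$. Every query at a center has total violation at least $\eta$.

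At any iteration, some center $z$ has been queried at most $Tr^d\le r^{-2\nu}$ times. Use $f=(\phi_z,0,\dots,0)$ in \eqref{eq:var}. By \eqref{eq:bumpnorm}, the posterior standard deviation of $h_1(z)$ is at least $cr^\nu$. A normal variable reduced modulo $2\pi$ tends to the uniform law as its variance grows, uniformly in its mean. Under that law, $\sin>\frac12$ and $\sin<-\frac12$ each have probability $1/3$.

For small $c_3$, each of $f_1(z)$ and $f_2(z)$ is thus positive with posterior probability greater than $1/4$. It follows that $u_{1,t}(z)\ge0$ and $u_{2,t}(z)\ge0$. CUQB therefore queries a center at every iteration, and $V_{1,T}+V_{2,T}\ge T\eta$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:point}}

Work on the event in the proof of Theorem~\ref{thm:upper}. If the algorithm does not stop, the returned query has the smallest width $w_t$, which is at most $W_T/T$. Apply \eqref{eq:instant}. \hfill$\square$

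\end{document}
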